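# Weak Order Four Is the Limit for Bounded-Rank Sampling Schemes for Elliptic and Hypo-elliptic Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit weak schemes for Stochastic Differential Equations (SDEs) replace iterated Brownian integrals by simpler variables with the same low moments. We ask how far this can be taken by formulae that stay the same as the number $m$ of Brownian motions grows. We consider unweighted schemes whose random inputs do not depend on the SDE coefficients. First, for smooth bounded coefficients, we give a closed-form scheme of weak order four that draws $5m$ Gaussian variates per step. We also prove that Stratonovich SDEs admit a Runge–Kutta method of weak order four whose number of stages does not depend on $m$. Second, weak order five forces the rank of the substitutes for the double integrals, in a sense that we define, to be at least $cm^{1/5}$. Thus four is the highest order attainable in all dimensions by a fixed polynomial formula, by a bounded number of ODE flows, or by a bounded number of Runge–Kutta stages shared by all vector fields. Finally, an explicit Runge–Kutta method of weak order eight needs more than $O(m)$ evaluations of single vector fields, whatever its random coefficients.

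## 1 Introduction

Simulation-based inference for diffusions rests on a sampling scheme, and the weak order of that scheme governs the bias. Let $B^1,\dots,B^m$ be independent Brownian motions, set $B^0_t=t$, and consider

$$dX_t=\sum_{0\le a\le m}V_a(X_t)\,dB^a_t,\qquad X_0=x\in\mathbb R^d.\tag{1.1}$$

High order expansions of (1.1) contain iterated integrals that are hard to simulate. The standard remedy is moment matching.

Iguchi, Beskos and Graham (2022) ask for schemes that are explicit, have high weak order and possess a Lebesgue density. They reach order two with $2m-1$ Gaussian variates for elliptic SDEs. For hypo-elliptic SDEs they extend the moment matching of Milstein and Tretyakov (2021) to triple integrals and use $4m-1$ variates. One formula serves every $m$, and each variate is a latent variable in their data augmentation method. It is natural to ask whether such formulae exist at every order. We show that they exist at order four and not at order five.

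The closest earlier results are as follows. Order two in all dimensions is achieved by Taylor schemes (Kloeden and Platen, 1992), by compositions of flows (Ninomiya and Victoir, 2008; Ninomiya and Ninomiya, 2009) and by Runge–Kutta methods (Rößler, 2009; Busnot Laurent et al., 2026). To our knowledge, the highest order of an explicit formula valid for all $m$ is three (Shinozaki, 2017; Ferrucci et al., 2024). For fixed $m$, Lyons and Victoir (2004) prove existence at every order, and Koepernik et al. (2026) compute high order formulae for small $m$. Any order can also be reached with signed weights (Talay and Tubaro, 1990; Alfonsi and Bally, 2021), but the result is then not a probability law. The known barriers concern strong approximation (Clark and Cameron, 1980) and splitting of semigroups with positive steps (Suzuki, 1991).

Our contributions are the following.

**(a)** We construct a closed-form scheme of weak order four with five Gaussian variates per Brownian motion. Five is minimal for formulae of the same type.

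**(b)** We prove that weak order four is attained by a number of ODE flows, or of Runge–Kutta stages in Stratonovich form, that does not depend on $m$.

**(c)** We prove that weak order five requires rank at least $cm^{1/5}$. It also forces the substitutes for the double integrals to reproduce every singular value of the Volterra operator as $m\to\infty$.

**(d)** We prove that weak order eight cannot be reached with $O(m)$ evaluations by any explicit Runge–Kutta method.

Section 2 presents the schemes, Section 3 states the lower bounds and Section 4 concludes. All proofs are in the Supplementary Material.

**Notation.** A word $w=w_1\cdots w_k$ over $\{0,\dots,m\}$ has length $|w|=k$ and weight $\|w\|=k+\#\{i:w_i=0\}$. We set

$$I_w=\int_{0<t_1<\dots<t_k<1}dB^{w_1}_{t_1}\cdots dB^{w_k}_{t_k},\qquad c_w=\mathcal L_{w_1}\cdots\mathcal L_{w_{k-1}}V_{w_k},$$

where $\mathcal L_0$ is the generator of (1.1) and $\mathcal L_a=V_a\cdot\nabla$ for $a\ge1$. For tensors, $\|\cdot\|$ is the Hilbert–Schmidt norm, $[F,G]=F\otimes G-G\otimes F$, and $F(h,\cdot,\cdot)$ is the contraction of the first slot with $h$. The singular values of a matrix $J$ are $s_1(J)\ge s_2(J)\ge\cdots$.

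## 2 Sampling schemes of weak order four

### 2.1 Basic assumptions and moment conditions

**(H1)** The $V_a$ are smooth and bounded, with bounded derivatives of every order.

**(H2)** The state splits as $(X_R,X_S)$, and $V_a$ has no $S$-component for $a\ge1$. The matrices $[V_{R,1},\dots,V_{R,m}]$ and $[\mathcal L_1V_{S,0},\dots,\mathcal L_mV_{S,0}]$ have full row rank everywhere.

Condition (H2) covers elliptic SDEs, where $X_S$ is absent, and the hypo-elliptic class of Iguchi et al. (2022). We use it only for the existence of a density.

A scheme $\bar X^x_\Delta$ has *weak order* $q$ if, for every smooth $\varphi$ with derivatives of polynomial growth, there are $C,p$ such that

$$|\mathbb E\varphi(X^x_\Delta)-\mathbb E\varphi(\bar X^x_\Delta)|\le C(1+|x|^p)\Delta^{q+1},\qquad \Delta\le1.$$

Let $\hat I_w$ be random variables with all moments finite, whose law does not depend on $x$, $\Delta$ or the $V_a$. We call them *substitutes*. They define the scheme

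$$\bar X^x_\Delta=x+\sum_{1\le|w|\le q}\Delta^{\|w\|/2}c_w(x)\hat I_w.\tag{2.1}$$

The moment conditions of order $q$ are

$$\mathbb E\prod_j\hat I_{w^j}=\mathbb E\prod_jI_{w^j}\qquad\text{whenever }\sum_j\|w^j\|\le2q+1.\tag{2.2}$$

Their sufficiency is classical. They are also necessary, even within the elliptic class.

**Proposition 2.1.** *Under (H1) and (2.2), scheme (2.1) has weak order $q$. Conversely, let $m\ge2q+1$. If (2.1) has weak order $q$ for every uniformly elliptic SDE with $d=m$ that satisfies (H1), then (2.2) holds.*

### 2.2 Scheme with five Gaussian variates per co-ordinate

Iterated integrals have the kernels $T_k=\mathbf 1\{t_1<\dots<t_k\}\in L^2[0,1]^{\otimes k}$. Put $e=1$, $A(s,t)=\frac12\operatorname{sgn}(t-s)$, $A_{[ij]}=A(t_i,t_j)$ and

$$\begin{aligned}L&=A_{[12]}A_{[23]}+\tfrac1{12},\\ N&=A_{[12]}A_{[23]}A_{[34]}+\tfrac1{10}(A_{[12]}+A_{[23]}+A_{[34]})-\tfrac1{20}(A_{[13]}+A_{[24]}-A_{[14]}).\end{aligned}\tag{2.3}$$

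Expanding $T_k=\prod_{i<k}(\frac12+A_{[i,i+1]})$ gives

$$\begin{aligned}T_1&=e,\qquad T_2=\tfrac12e^{\otimes2}+A,\qquad T_3=\tfrac16e^{\otimes3}+\tfrac12(A\otimes e+e\otimes A)+L,\\ T_4&=\tfrac1{24}e^{\otimes4}+\tfrac3{20}(A_{[12]}+A_{[23]}+A_{[34]})+\tfrac1{20}(A_{[13]}+A_{[24]}-A_{[14]})\\&\quad+\tfrac12(A\otimes A+L\otimes e+e\otimes L)+N.\end{aligned}\tag{2.4}$$

If $A_{[ij]}$ is read as $A$ in slots $i,j$ and $e$ in the other slots, (2.4) makes sense over any Hilbert space. We use it over $\mathbb R^5$, with basis $u_0,\dots,u_4$. Let $(\beta_1,\dots,\beta_4)=\frac1{12}(\sqrt{12},\sqrt2,1,\sqrt3)$ and

$$\begin{aligned}\hat e&=u_0,\qquad \hat A=\sum_{1\le j\le4}\beta_j[u_j,u_{j-1}],\qquad A'=\hat A-\beta_1[u_1,u_0],\\ \hat S&=\hat A^2+\tfrac1{12}u_0\otimes u_0,\qquad M=\tfrac1{\sqrt{96}}\big(\tfrac13[u_0,u_2]+[u_1,u_3]\big),\\ \hat L&=-\tfrac12\sum_{i,j}\hat S_{ij}[u_i,[u_j,u_0]]+\tfrac12[u_0,M]+\tfrac{5\sqrt3}{28}[u_1,A']+\tfrac1{16\sqrt7}[u_2,[u_3,u_4]],\end{aligned}\tag{2.5}$$

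where $\hat A^2$ is the matrix square. Set $\hat N_{ijkl}=24^{-1/2}N(\frac i5,\frac j5,\frac k5,\frac l5)$ if $(i,j,k,l)$ is a permutation of $(1,2,3,4)$, and $\hat N_{ijkl}=0$ otherwise. Define $\hat T_1,\dots,\hat T_4$ from $\hat e,\hat A,\hat L,\hat N$ by (2.4).

Draw independent standard Gaussian vectors $Z^1,\dots,Z^m\in\mathbb R^5$, set $Z^0=\hat T_1$, and put

$$\hat I_{w_1\cdots w_k}=\sum_{i_1,\dots,i_k}(\hat T_k)_{i_1\cdots i_k}\,{:}Z^{w_1}_{i_1}\cdots Z^{w_k}_{i_k}{:},\qquad k\le4.\tag{2.6}$$

The colons denote the Wick product, in which each power of a single Gaussian variate is replaced by the monic Hermite polynomial of that degree.

**Theorem 2.1.**

*(i) For every $m$, the substitutes (2.6) satisfy (2.2) with $q=4$. Hence (2.1) has weak order four under (H1).*

*(ii) Under (H1)–(H2), for each $x$, the law of $\bar X^x_\Delta$ has a Lebesgue density for all but finitely many $\Delta>0$.*

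*(iii) If $m\ge4$, no tensors $\hat T_1,\dots,\hat T_4$ over $\mathbb R^4$ make (2.6) satisfy (2.2) with $q=4$.*

### 2.3 Derivative-free scheme

Scheme (2.1) contains $O(m^4)$ coefficients $c_w$. These can be avoided. Let $\widetilde V_0=V_0-\frac12\sum_{a\ge1}\mathcal L_aV_a$ be the Stratonovich drift.

**Theorem 2.2.** *There are integers $r,s$, numbers $\tau_j\in\mathbb R$ and vectors $h_j\in\mathbb R^r$ with the following property for all $m$ and $d$. Under (H1), draw independent standard Gaussian $Z^a\in\mathbb R^r$ and follow in turn, for unit time, the flows of*

$$\tau_j\Delta\widetilde V_0+\sqrt\Delta\sum_{1\le a\le m}\langle h_j,Z^a\rangle V_a,\qquad j=1,\dots,s.$$

*This scheme has weak order four. It keeps that order if each flow is replaced by one step of an explicit Runge–Kutta method of classical order nine.*

**Remark 2.1.** Theorem 2.2 is an existence result. We do not compute $s$, and the $\tau_j$ may be negative.

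## 3 Analytic results for higher orders

### 3.1 Rank of a scheme

Schemes that are not of the form (2.1) also define substitutes. Consider the linear system

$$dY_{wa}=Y_w\,dB^a,\qquad Y_\emptyset=1,\quad Y_{wa}(0)=0,\tag{3.1}$$

indexed by the words of length at most three without zeros. Apply to it a composition of flows, or a general explicit Runge–Kutta method

$$H_j=x+\sum_{i<j}\Delta^{\|a_i\|/2}\alpha_{ji}V_{a_i}(H_i),\qquad \bar X^x_\Delta=x+\sum_{j\le\nu}\Delta^{\|a_j\|/2}\gamma_jV_{a_j}(H_j).\tag{3.2}$$

Here the letters $a_j$ and the coefficients $\alpha_{ji},\gamma_j$ have any joint law that does not depend on $x$, $\Delta$ or the vector fields. The output has the form $\Delta^{|w|/2}\hat I_w$. If the scheme has weak order $q$ for (3.1), then monomial test functions give the following condition.

**(M$_q$)** Identity (2.2) holds for the words of length at most three without zeros, with all integrals in the Itô sense or all in the Stratonovich sense.

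For flows and Runge–Kutta methods, "weak order $q$" in this section always includes system (3.1).

We say that the substitutes have *rank at most* $r\ge1$ if there is a $\sigma$-field $\mathcal G$ such that:

- the variables $\hat I_{ab}$, $1\le a<b\le m$, are conditionally independent given $\mathcal G$;
- $\mathbb E[\hat I_{ab}\mid\mathcal G]=\langle\phi_a,\psi_b\rangle$ for $a<b$, with some random vectors $\phi_a,\psi_b\in\mathbb R^r$.

Nothing is assumed about the form of the other substitutes. The rank is bounded in $m$ in each of the following classes.

**(P)** *Polynomial formulae.* In (2.1), $\hat I_{ab}$ for $a<b$ is one fixed polynomial in finite-dimensional vectors $Z^a,Z^b,Z^{ab},Z^*$. The $Z^{ab}$ are i.i.d. and independent of the other vectors, which generate $\mathcal G$. Both schemes of Iguchi et al. (2022) have rank one.

**(F)** *Flows.* The scheme composes at most $s$ flows of random linear combinations of the vector fields, with $s$ fixed. The rank is at most $s$. The same holds for $s$ sweeps through $V_1,\dots,V_m$ in increasing or decreasing order.

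**(R)** *Shared stages.* In (3.2) the matrix $\alpha$ has at most $s$ distinct rows, with $s$ fixed. The rank is again at most $s$.

### 3.2 Barrier at order five

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. If the substitutes satisfy (M$_5$) and have rank at most $r$, then $r\ge c\,m^{1/5}$.*

**Corollary 3.1.** *In each of the classes (P), (F) and (R), the highest weak order attainable for all $m$ is four. In (F) and (R) the SDE is taken in Stratonovich form.*

The corollary combines Theorem 3.1 with Proposition 2.1 and Theorems 2.1 and 2.2.

We sketch the mechanism. Let $\mathcal J$ and $\mathcal P$ be the operators on $L^2[0,1]$ with kernels $\mathbf 1_{s<t}$ and $s\mathbf 1_{s<t}$, which belong to $I_{ab}$ and $I_{0ab}$. Then

$$\mathcal J+\mathcal J^*=e\otimes e,\qquad \mathcal J\mathcal P-\mathcal P\mathcal J=\mathcal J^3.$$

No matrices satisfy both identities. The first gives trace $\frac12$, while the second makes $\mathcal J$ nilpotent, by the trace argument of Jacobson (1935). Condition (M$_5$) forces both identities on the substitutes, up to errors of size $m^{-1/2}$. Forcing identities by finitely many averages is an idea familiar from graph limits (Lovász and Szegedy, 2011).

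In fact the whole spectrum is forced. Our proof of this uses the characteristic function of Livšic (1954).

**Theorem 3.2.** *Suppose that (M$_5$) holds for each $m$. Then, for each $j$, the $j$-th singular value of $m^{-1}(\hat I_{ab})_{1\le a,b\le m}$ converges in probability to $2/((2j-1)\pi)$ as $m\to\infty$.*

### 3.3 Cost of general Runge–Kutta methods

A method that gives each vector field its own stages can have large rank at cost $O(m)$. This too fails at a finite order.

**Theorem 3.3.** *Suppose that (M$_8$) holds for each $m$, and let $\rho_b$ be the rank of the matrix $(\hat I_{abc})_{1\le a,c\le m}$. Then $m^{-1}\sum_b\rho_b\to\infty$ in probability.*

For (3.2), $\rho_b$ is at most the number of evaluations of $V_b$. So weak order eight forces $\nu/m\to\infty$. For a splitting into flows of single fields, in any random order, $\rho_b$ is at most twice the number of flows of $V_b$, and the same conclusion follows.

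## 4 Conclusions

Moment matching with bounded rank reaches weak order four in every dimension and cannot reach five. The lower bounds are asymptotic in $m$, so they do not restrict low-dimensional formulae. They also do not apply to weighted schemes or to inputs adapted to the coefficients. We do not know whether the exponent $1/5$ is sharp, or whether orders five to seven can be reached by (3.2) with $\nu=O(m)$.

## Supplementary Material

Sections A, B and C prove Proposition 2.1, Theorem 2.1 and Theorem 2.2. Section D proves Theorem 3.1. Section E proves Theorems 3.2 and 3.3.

## A Proof of Proposition 2.1

Set $\hat I_w=0$ for $|w|>q$. Then (2.2) remains true. Indeed, let $w$ have $k$ non-zero letters and $z$ zeros, with $k+z>q$. The other factors have total weight at most $2q+1-k-2z<k$. Their product is therefore orthogonal to the $k$-th Wiener chaos, which contains $I_w$.

By the Itô–Taylor formula (Kloeden and Platen, 1992, Chapter 5) and Brownian scaling, $X^x_\Delta$ has the law of

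$$x+\sum_{1\le\|w\|\le2q+1}\Delta^{\|w\|/2}c_w(x)I_w+O_{L^p}(\Delta^{q+1})$$

for every $p$. Expand $\varphi$ at $x$ to order $2q+1$. For $j\le2q+1$, the coefficient of $\Delta^{j/2}$ in the weak error is a combination of differences of the two sides of (2.2). This proves sufficiency.

That coefficient is a polynomial in finitely many derivatives of the $V_a$ and of $\varphi$ at $x$. Under the converse hypothesis it vanishes whenever $[V_1(x),\dots,V_m(x)]$ is invertible, since a cut-off realises any such jet by uniformly elliptic coefficients satisfying (H1). So it vanishes identically.

Now fix words $w^j$ as in (2.2). They have at most $2q+1\le m$ non-empty prefixes. Use system (3.1) on these prefixes, with zeros allowed, padded by constant co-ordinates to dimension $m$. With $\varphi=\prod_jY_{w^j}$ we obtain (2.2). ∎

## B Proof of Theorem 2.1

### B.1 Reduction to graphs

A *graph* on a family of tensors is a full contraction of finitely many copies of them, in which no two slots of the same copy are paired. The pairs are its *edges*.

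The diagram formula for Wick products and multiple Wiener integrals (Janson, 1997, Chapters 3 and 7) writes either side of (2.2) as a sum over pairings of equal non-zero letters from different words. Each zero is a slot contracted with an extra copy of $T_1$ or $\hat T_1$. Thus each term is a graph with $\frac12\sum_j\|w^j\|$ edges. By (2.4), it suffices to match the connected graphs on $e,A,L,N$ with at most four edges.

**Lemma B.1.** *The values of these graphs are determined by the following conditions.*

**(C1)** $|e|=1$, $A^\top=-A$, $|Ae|^2=\frac1{12}$, $\|A\|^2=\frac14$ *and* $\|A^2\|^2=\frac1{48}$.

**(C2)** *$L$ is symmetric in its outer slots, and its three cyclic rotations sum to zero.*

**(C3)** $L(\cdot,e,\cdot)=S:=A^2+\frac1{12}e\otimes e$. *The tensor $G:=2L(e,\cdot,\cdot)+S$, which is antisymmetric by (C2), has $\|G\|^2=\frac1{24}$ and is orthogonal to $A$ and to $e\otimes Ae$.*

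**(C4)** $\|L\|^2=\frac1{18}$ *and* $\langle L,Ae\otimes A\rangle=\frac1{48}$.

**(C5)** *$N$ is orthogonal to all permuted tensor products of $e,A,L$. For each permutation $\pi$ of the slots, $\langle N,\pi N\rangle$ has the same value as for the kernel (2.3).*

*Proof.* A graph containing $N$ has all four edges at $N$, so (C5) applies. The other graphs contain at most two copies of $L$.

With no $L$, the graph is a path $\langle e,A^ke\rangle$ with $k\le3$, or a cycle $\operatorname{tr}A^k$ with $2\le k\le4$. Both are given by (C1).

With one $L$ adjacent to a copy of $e$, the graph pairs a combination of $S$ and $G$ with $e\otimes e$, $e\otimes Ae$, $A$ or $A^2$. Conditions (C1) and (C3) give its value. The only other graph with one $L$ pairs it with $Ae$ and $A$. It vanishes if $Ae$ is in the middle slot, and otherwise is given by (C4).

With two copies of $L$ there are three cases.

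1. They are joined by three edges. The three rotations of $L$ have equal norms and zero sum, so $\|L\|^2$ determines their inner products.
2. They are joined by two edges and each meets a copy of $e$. Then (C1) and (C3) apply.
3. They are joined by two edges and through one $A$, say in slot 1. The rotations of $L$ span the same space as one tensor symmetric in slots 2, 3 and one antisymmetric in them. The mixed term vanishes by symmetry, and the diagonal terms vanish because $A$ is antisymmetric. ∎

### B.2 The Brownian kernels

Direct integration gives

$$Ae(s)=\tfrac12-s,\qquad A^2(s,t)=\tfrac12|t-s|-\tfrac14,\qquad G(s,t)=(s+t-1)A(s,t).$$

Also $A_{[12]}A_{[23]}+A_{[23]}A_{[31]}+A_{[31]}A_{[12]}=-\frac14$ and $A(s,t)^2=\frac14$ almost everywhere. Conditions (C1)–(C4) follow.

Under $t_i\mapsto1-t_i$, the kernel $N$ is odd, while $e^{\otimes4}$, $A\otimes A$ and $L\otimes e$ are even. It remains to check that $N\perp A_{[ij]}$. We have $\|A_{[ij]}\|^2=\frac14$ and $\langle A_{[ij]},A_{[ik]}\rangle=\frac1{12}$ for $j\ne k$, and disjoint pairs are orthogonal. The inner product of $A_{[12]}A_{[23]}A_{[34]}$ with $A_{[ij]}$ is $-\frac1{48}$ for $ij=12,34,14$ and zero for $ij=23,13,24$. Substitution in (2.3) gives (C5).

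### B.3 The tensors (2.5)

We drop the hats. Since $144(\beta_j^2)_j=(12,2,1,3)$,

$$\|A\|^2=2\sum\beta_j^2=\tfrac14,\qquad \|A^2\|^2=2\sum\beta_j^4+4\sum\beta_j^2\beta_{j+1}^2=\tfrac{432}{144^2}=\tfrac1{48}.$$

This gives (C1). Every double bracket satisfies (C2).

Put $\sigma=Se=\beta_1\beta_2u_2=u_2/\sqrt{864}$, so that $Me=-\sigma$. Only the first two terms of $L$ contain $u_0$. They give

$$L(\cdot,e,\cdot)=S,\qquad G=M+2[e,\sigma]=\tfrac1{\sqrt{96}}([u_0,u_2]+[u_1,u_3]).$$

This proves (C3).

For (C4), let $L_0$ be the part of $L$ with no index equal to $0$. The next computation holds for any tridiagonal $A$ under (C1)–(C3). Since $\|S\|^2=\frac1{72}$, the squared norms of the three contractions of $L$ with $e$ sum to $\frac32\|S\|^2+\frac12\|G\|^2=\frac1{24}$. Entries with two zero indices are counted twice in this sum, and their squares total $6|\sigma|^2=\frac12\beta_2^2$. The entries with a zero index contribute

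$$\beta_1^2(L_{110}-L_{101})=-\tfrac32\beta_1^2S_{11}=\tfrac1{96}+\tfrac18\beta_2^2$$

to $\langle L,Ae\otimes A\rangle$. So (C4) is equivalent to

$$\|L_0\|^2=\tfrac1{72}+\tfrac12\beta_2^2,\qquad \tfrac12\beta_1\langle L_0,[u_1,A']\rangle=\tfrac1{96}-\tfrac18\beta_2^2.\tag{B.1}$$

Moreover $\|[u_1,A']\|^2=\frac16+2\beta_2^2$.

For $\beta_2^2=\frac1{72}$, this last quantity is $\frac7{36}$, and the right-hand sides of (B.1) are $\frac1{48}$ and $\frac5{576}$. The last two terms of $L$ in (2.5) are orthogonal. They give $\|L_0\|^2=\frac{25}{1344}+\frac1{448}=\frac1{48}$ and $\frac12\beta_1\cdot\frac{5\sqrt3}{28}\cdot\frac7{36}=\frac5{576}$, as required.

The kernel (2.3) is constant on each of the 24 order simplices, so $\hat N$ has the same inner products with its permutations. The tensor $\hat N$ has no zero index, so it is orthogonal to every product containing $e$. On permutations of $(1,2,3,4)$, $\hat A\otimes\hat A$ is supported on the pairing $\{1,2\},\{3,4\}$. There it is even under $i\mapsto5-i$, while $\hat N$ is odd. This proves (C5), and hence (i).

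### B.4 Density and minimality

For (ii), differentiate $\bar X^x_\Delta$ in $(Z_0^a)_a$ and $(Z_1^a)_a$ at $Z=0$. Divide the $R$-rows by $\Delta^{1/2}$ and the $S$-rows by $\Delta^{3/2}$. The result is polynomial in $\sqrt\Delta$. Since $\hat I_a=Z_0^a$ and $\hat I_{a0}=\frac12Z_0^a+\beta_1Z_1^a$, at $\Delta=0$ it is block triangular and has rank $d$ by (H2). It therefore has rank $d$ for all but finitely many $\Delta$. A polynomial map of full rank at one point has full rank almost everywhere, so the image of the Gaussian law has a density.

For (iii), giving each edge its own letter isolates any graph with at most four edges as a moment in (2.2). Define $e,A,L$ from $\hat T_1,\hat T_2,\hat T_3$ by (2.4). Each condition in (C1)–(C4) fixes a combination of such graphs, if necessary after taking the squared norm of a difference. So all four conditions hold.

In $\mathbb R^4$, choose an orthonormal basis with $u_0=e$ in which $A$ is tridiagonal. Then (C1) forces $(\beta_1^2,\beta_2^2,\beta_3^2)=(\frac1{12},\frac1{96},\frac1{32})$. Now (B.1) and the Cauchy–Schwarz inequality give

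$$\frac{49}{768^2}\le\frac1{48}\cdot\frac{11}{576}\cdot\frac3{16}=\frac{44}{768^2},$$

which is false. ∎

## C Proof of Theorem 2.2

Take non-commuting letters $\mathsf x_0,\dots,\mathsf x_m$ and work modulo weight ten. Put $\mathsf y_0=\mathsf x_0+\frac12\sum_{a\ge1}\mathsf x_a^2$ and $\mathsf y_a=\mathsf x_a$ for $a\ge1$. The Stratonovich signature of $(B^0,\dots,B^m)$ is $\mathsf S=1+\sum_wI_w\mathsf y_w$.

Let $\Pi$ be the first Eulerian idempotent (Reutenauer, 1993, Chapter 3). We use the following facts.

- On words of each length, $\Pi$ is a fixed combination of permutations of positions.
- It projects onto Lie polynomials, kills symmetrised products of two or more Lie polynomials, and satisfies $\Pi\mathsf S=\log\mathsf S$.
- Reversing a word of length $k$ multiplies its image by $(-1)^{k-1}$.
- $\Pi(\mathsf{aab})=\frac16[\mathsf a,[\mathsf a,\mathsf b]]$.

For any tensors over a Euclidean space $H$ that satisfy (C1)–(C5), put $\ell=\Pi\sum_w\hat I_w\mathsf y_w$. By (2.2), extended as in Section A, $\mathbb E\exp\ell=\mathbb E\mathsf S$. Write $\mathsf z(h)=\sum_{a\ge1}\langle h,Z^a\rangle\mathsf x_a$. After expanding the Wick products, $\ell$ is a Lie polynomial, independent of $m$, in $\mathsf x_0$, the $\mathsf z(h)$ and *dummy pairs*. A dummy pair is a letter $\mathsf x_a$ that occurs twice and is summed over $a\ge1$. We remove the dummy pairs by enlarging $H$. There are none in weights one and two.

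*Step 1. Weight three.* Let $y$ be the trace of $L$ over its outer slots. By (C2) and the formula for $\Pi(\mathsf{aab})$, the dummy part is $\sum_a[\mathsf x_a,[\mathsf x_a,\mathsf z(g)]]$ with $g=\frac12y+\frac1{12}e$. Since $\langle y,e\rangle=\operatorname{tr}S=-\frac16$, we have $g\perp e$.

Adjoin new orthonormal vectors $v_1,\dots,v_k$ and add $k^{-1}\sum_i[v_i,[v_i,g]]$ to $L$. Its Wick correction cancels the dummy part. Among (C1)–(C5), only $\|L\|^2$ changes, and it increases by $6|g|^2/k$. For large $k$ we restore it by reducing the coefficient of $[u_2,[u_3,u_4]]$. That tensor has no traces, so $g$ is unaffected.

*Step 2. Weight four.* The three contractions of $\hat T_3$ with $e$ have traces $\frac14,0,\frac14$. Hence the Wick corrections containing $\mathsf x_0$ and one dummy pair cancel the corresponding terms of $\hat I_{00}\mathsf y_0^2$. The terms with two dummy pairs are invariant under reversal, so $\Pi$ kills them.

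What remains is $\sum_a\Xi(\mathsf x_a)$ with $\mathsf z$ applied to the other two slots. Here $\Xi(\mathsf a)$ is a Lie polynomial of degree two in $\mathsf a$ and degree two in $H$. Its trace over the two $H$-slots is zero. Indeed, mark these slots by $\mathsf b$. The trace is then $\Pi$ applied to a combination of $\mathsf{aabb}+\mathsf{bbaa}$, $\mathsf{abab}+\mathsf{baba}$ and $\mathsf{abba}+\mathsf{baab}$, all invariant under reversal.

Adjoin new orthonormal $v_1',\dots,v_l'$ and put $N'=l^{-1}\sum_i\Xi(v_i')$. Adding $N'$ to $\hat N$ cancels the dummy part. The tensor $N'$ is orthogonal to all tensors over the previous space, and $\|N'\|^2=O(1/l)$. We must still restore (C5).

Suppose that $\sum_\pi x_\pi\,\pi\hat N=0$. The same relation holds for the kernel $N$, since the Gram matrices agree. By (2.4), $\sum_\pi x_\pi\,\pi T_4$ is then a combination of products of order indicators in two complementary non-empty sets of variables. Thus $(x_\pi)$ is a combination of shuffle sums. Lie polynomials are orthogonal to shuffles (Reutenauer, 1993, Theorem 3.1), so $\sum_\pi x_\pi\,\pi N'=0$.

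Therefore $\pi\hat N\mapsto\pi N'$ defines a linear map $\Psi$ on the span of the $\pi\hat N$. It commutes with permutations and has norm less than one for large $l$. Replace $\hat N$ by $(1-\Psi^*\Psi)^{1/2}\hat N+N'$. This satisfies (C5). The first summand has no traces, so it creates no dummy pairs.

*Step 3. Weights five to nine.* Replace each remaining dummy pair by $\mathsf z(v),\mathsf z(v)$, with a new orthogonal unit vector $v$ for each pair. Given the earlier variates, the conditional expectation of each new term is the old term. Modulo weight ten, $\exp\ell$ is affine in these terms. So $\mathbb E\exp\ell$ is unchanged.

*Step 4.* Now $\ell$ is the image under $\mathsf z$ of a Lie polynomial $\lambda$ in $\mathsf x_0$ and $H=\mathbb R^r$, and $\lambda$ does not depend on $m$. By Chow's theorem, every element of a free nilpotent group is a finite product of exponentials of linear combinations of its generators (Friz and Victoir, 2010, Chapter 7). Hence $\exp\lambda=\prod_{j\le s}\exp(\tau_j\mathsf x_0+h_j)$, and

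$$\mathbb E\prod_{j\le s}\exp\big(\tau_j\mathsf x_0+\mathsf z(h_j)\big)=\mathbb E\mathsf S\qquad\text{modulo weight ten.}$$

The Taylor expansions of the composed flows and of the SDE therefore agree in expectation up to $O(\Delta^5)$. A Runge–Kutta step of order nine differs from its flow by $O_{L^p}(\Delta^5)$. ∎

## D Proof of Theorem 3.1

### D.1 Forced identities

For $n\le m$ and $1\le a,b,c\le n$, put

$$\xi_a=n^{-1/2}\hat I_a,\qquad J_{ab}=n^{-1}(\hat I_{ab}+\tfrac12\delta_{ab}),\qquad K_{abc}=n^{-3/2}\hat I_{abc}.$$

In the Stratonovich case, omit $\frac12\delta_{ab}$. If $2n\le m$, also put $W_{ab}=n^{-1}\hat I_{a,n+b}$. With $\Gamma=JJ^\top$, define

$$\begin{aligned}D_0&=\Gamma-WW^\top,\qquad D_1=K(\cdot,\xi,\cdot)-J^2,\\ (D_2)_{abc}&=\sum_k\big\{J_{ak}K_{bkc}-(K_{abk}+K_{bak})J_{kc}\big\},\\ (D_3)_{abcf}&=n\sum_kJ_{ak}J_{bk}J_{ck}J_{fk}-\Gamma_{ab}\Gamma_{cf}-\Gamma_{ac}\Gamma_{bf}-\Gamma_{af}\Gamma_{bc}.\end{aligned}$$

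Below, $C$ denotes absolute constants.

**Lemma D.1.** *Under (M$_5$), $J+J^\top=\xi\xi^\top$ almost surely, and each of*

$$|\xi|^2-1,\quad\|J\|^2-\tfrac12,\quad\|D_0\|,\quad\|D_1\|,\quad\|D_2\|$$

*has second moment at most $C/n$. Under (M$_8$) the same bound holds for $\|K\|^2-\frac16$ and $\|D_3\|$.*

*Proof.* The squares of the first five quantities, and $\|J+J^\top-\xi\xi^\top\|^2$, are polynomials of weight at most 10. The squares of the last two have weight at most 16. So we may compute with the true integrals. The first claim is then Itô's product rule, and the scalar bounds are variance bounds for U-statistics.

Let $a,b,c,k$ be distinct, and put $x_a(t)=B^a_t$ and $y_c(t)=B^c_1-B^c_t$. Given $B^a,B^b,B^c$, the variables $I_k$, $I_{ak}$, $I_{kc}$, $I_{akc}$ and $I_{abk}+I_{bak}$ are Wiener integrals against $B^k$. Their integrands are $1$, $x_a$, $y_c$, $x_ay_c$ and $x_ax_b$. By the Itô isometry,

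$$I_{ak}I_{ck}-I_{a,n+k}I_{c,n+k},\qquad I_{akc}I_k-I_{ak}I_{kc},\qquad I_{ak}I_{bkc}-(I_{abk}+I_{bak})I_{kc}$$

have conditional mean zero. They are conditionally independent for different $k$. Their averages over $k$ are therefore $O(n^{-1/2})$ in $L^2$.

For $D_3$, the variables $I_{ak},I_{bk},I_{ck},I_{fk}$ are conditionally Gaussian. So the same estimate follows from Wick's formula and the conditional law of large numbers in $L^4$.

An entry with $p$ free indices carries a further factor $n^{-p/2}$. Entries with repeated indices form a fraction $O(1/n)$ of all entries, and their averages are bounded in $L^2$. Summing the squares proves the lemma. ∎

Put $P=K(\xi,\cdot,\cdot)$ and $E=J^3-JP+PJ$. Contracting $D_2$ with $\xi$ in its middle slot gives

$$E=-D_1J-D_2(\cdot,\xi,\cdot),\qquad \|E\|\le\|D_1\|\|J\|+\|D_2\||\xi|.\tag{D.1}$$

For every matrix $F$ that commutes with $J$,

$$\operatorname{tr}(J^3F)=\operatorname{tr}(EF).\tag{D.2}$$

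### D.2 A matrix inequality

If $Q+Q^\top\ge0$ and $z>0$, then $|(1+zQ)h|^2\ge|h|^2+z^2|Qh|^2$. Hence $(1+zQ)^{-1}$ is a contraction, and $Q_z:=Q(1+zQ)^{-1}$ satisfies

$$s_j(Q_z)\le\min\{1/z,\,s_j(Q)\}.\tag{D.3}$$

**Lemma D.2.** *Let $J+J^\top=\xi\xi^\top$, $R>0$ and $\mathcal N=\sum_j\min\{1,R^4s_j(J)^4\}$. Then*

$$|\xi|^2\le C(1+\mathcal N)/R+CR^2\|E\|\sqrt{\mathcal N}.$$

*Proof.* Consider

$$f(\lambda)=\sum_{0\le k\le4}(-1)^k\binom4k\frac{\lambda}{1+kR\lambda}=\frac{24R^4\lambda^5}{\prod_{1\le k\le4}(1+kR\lambda)}.$$

By the second form, (D.2), (D.3) and Hölder's inequality for Schatten norms,

$$|\operatorname{tr}f(J)|\le24R^4\|E\|\,\|J_RJ_{2R}\|\le24R^2\|E\|\sqrt{\mathcal N}.$$

The matrix $Q=J-\frac12\xi\xi^\top$ is antisymmetric. Each difference $J_z-Q_z$ has rank at most one and operator norm at most $2/z$. The first form of $f$ then gives

$$\big|\operatorname{tr}f(J)-\operatorname{tr}f(Q)-\tfrac12|\xi|^2\big|\le C/R.$$

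The eigenvalues of $Q$ are $i\alpha$ with $\alpha$ real. The two forms of $f$ give $|\operatorname{Re}f(i\alpha)|\le C/R$ and $|f(i\alpha)|\le24R^3\alpha^4$. Since $s_{j+1}(Q)\le s_j(J)$, we get $|\operatorname{tr}f(Q)|\le C(1+\mathcal N)/R$. The three estimates prove the lemma. ∎

### D.3 Completion of the proof

Take $n=\lfloor m/2\rfloor$. Since $r\ge1$, we may assume that $n$ is large. The matrix $\mathbb E[W\mid\mathcal G]$ has rank at most $r$. The remainder $\widetilde W$ has conditionally independent centred entries, with fourth moments at most $Cn^{-4}$ by (M$_5$). Only $2n^3$ terms can contribute to $\mathbb E\operatorname{tr}(\widetilde W\widetilde W^\top)^2$, so this expectation is at most $C/n$.

We have $s_{r+j}(W)\le s_j(\widetilde W)$. The Hoffman–Wielandt inequality gives $\sum_j(s_j(J)^2-s_j(W)^2)^2\le\|D_0\|^2$. Therefore $\mathbb E\sum_{j>r}s_j(J)^4\le C/n$.

By Lemma D.1, (D.1) and Markov's inequality, some outcome satisfies

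$$|\xi|^2\ge\tfrac12,\qquad\|E\|\le Cn^{-1/2},\qquad\mathcal N\le r+CR^4/n\quad\text{for all }R>0.$$

Suppose that $r\le cn^{1/5}$, and take $R=\kappa r$. If $c$ is small in terms of $\kappa$, then $\mathcal N\le2r$, and Lemma D.2 gives

$$\tfrac12\le C/\kappa+C\kappa^2c^{5/2}.$$

This is false if we choose $\kappa$ large and then $c$ small. ∎

## E Proofs of Theorems 3.2 and 3.3

Take $n=m$. By Lemma D.1, it suffices to study deterministic sequences $(\xi,J,K)$ with

$$J+J^\top=\xi\xi^\top,\qquad|\xi|\to1,\qquad\|J\|^2\to\tfrac12,\qquad \|D_1\|+\|D_2\|\to0.\tag{E.1}$$

Recall that $\mathcal Jp(s)=\int_s^1p$ and $\mathcal J^*p(t)=\int_0^tp$. Define a linear map $\iota$ from polynomials to $\mathbb R^m$ by $\iota(\mathcal J^k1)=J^k\xi$. Then $J\iota=\iota\mathcal J$.

**Lemma E.1.** *Under (E.1), for all polynomials $p,g,h$,*

$$J^\top\iota p-\iota\mathcal J^*p\to0,\qquad\langle\iota p,\iota g\rangle\to\langle p,g\rangle,\qquad K(\iota p,\iota g,\iota h)\to T_3(p,g,h).$$

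*Proof.* By (D.1) and (D.2), $\operatorname{tr}J^k\to0$ for $k\ge4$. The identity $J^3=zJ^3J_z+J^2J_z$ gives $|\operatorname{tr}J^3|\le z\|E\|\|J\|+\|J\|^2/z$, so $\operatorname{tr}J^3\to0$ too. Also $\operatorname{tr}J\to\frac12$. Since $1-zJ^\top=1+zJ-z\xi\xi^\top$,

$$1-z\langle\xi,(1+zJ)^{-1}\xi\rangle=\frac{\det(1-zJ)}{\det(1+zJ)}=\exp\Big(-2\sum_{k\text{ odd}}\frac{z^k}{k}\operatorname{tr}J^k\Big).$$

As a power series, this converges coefficientwise to $\exp(-z)$. Thus $\langle\xi,J^k\xi\rangle\to1/(k+1)!$, which means that $\langle\xi,\iota p\rangle\to\int_0^1p$. The first claim follows from $J^\top=\xi\xi^\top-J$. The second follows from the first by induction on the degree.

If $g$ is constant, the third claim follows from $D_1\to0$. From $D_2\to0$ we get

$$K(\iota p,\iota\mathcal J^*g,\iota h)=K(\iota g,\iota p,\iota\mathcal Jh)+K(\iota p,\iota g,\iota\mathcal Jh)+o(1).$$

To justify this, note that $J^\top\iota g-\iota\mathcal J^*g$ is an $o(1)$ multiple of $\xi$, and that $K(\cdot,\xi,\cdot)$ is bounded. The form $T_3$ satisfies the same recursion exactly, by integration by parts. Every polynomial is a constant plus some $\mathcal J^*g$. So induction on the total degree of the first two arguments finishes the proof. ∎

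*Proof of Theorem 3.2.* Polynomials are dense in $L^2[0,1]$. Lemma E.1 and the min–max principle therefore give $\liminf s_j(J)\ge s_j(\mathcal J)=2/((2j-1)\pi)$. Since $\sum_js_j(J)^2\to\frac12=\sum_js_j(\mathcal J)^2$, each $s_j(J)$ converges to $s_j(\mathcal J)$. The diagonal correction in $J$ has operator norm $1/(2m)$. ∎

*Proof of Theorem 3.3.* Suppose that the claim fails. Then there are an integer $k$ and outcomes, along a subsequence of $m$, that satisfy (E.1) and

$$\|K\|^2\to\tfrac16,\qquad\|D_3\|\to0,\qquad\sum_b\rho_b\le km.$$

*Step 1. Slices.* For a polynomial kernel $\Theta$, Lemma E.1 and $\|T_3\|^2=\frac16$ give $\|K-\iota^{\otimes3}\Theta\|\to\|T_3-\Theta\|$. Approximating $T_3$ by such kernels yields

$$K(\iota p,\cdot,\iota h)-\iota(\mathcal J^*p\cdot\mathcal Jh)\to0.\tag{E.2}$$

*Step 2. A limiting path.* Choose $b$ uniformly from $\{1,\dots,m\}$ and put $\zeta_m(p)=\sqrt m\,(\iota p)_b$. Then $\mathbb E\zeta_m(p)^2\to\|p\|^2$. If $p=\mathcal J^*g$, then $\zeta_m(p)$ differs by $o(1)$ in $L^2$ from $\sqrt m\,(J^\top\iota g)_b$. The fourth moment of the latter tends to $3\|p\|^4$, because $D_3\to0$.

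Pass to a subsequence along which the variables $\zeta_m(t^j)$, $j\ge0$, and $\mathbf 1\{\rho_b\le4k\}$ converge jointly in law. The limit is a random linear functional $\zeta$ on polynomials, together with an event $\Omega_0$ of probability at least $\frac34$.

By Fatou's lemma, $\mathbb E\zeta(p)^2\le\|p\|^2$. On the dense subspace of polynomials $\mathcal J^*g$, equality holds and $\mathbb E\zeta(p)^4\le3\|p\|^4$. So $\zeta$ extends to an isometry on $L^2[0,1]$ with the same fourth moment bound.

By Kolmogorov's criterion, $\omega_t=\zeta(\mathbf 1_{[0,t]})$ has a continuous version, and $\zeta(p)=p(1)\omega_1-\int_0^1p'\omega$. The Cauchy–Schwarz inequality gives $\mathbb P(\omega_1\ne0)\ge\frac13$.

*Step 3. Contradiction.* A bound on the rank is a closed condition. So by (E.2), almost surely on $\Omega_0$, the form $(p,h)\mapsto\zeta(\mathcal J^*p\cdot\mathcal Jh)$ has rank at most $4k$. There is then a non-zero polynomial $F$ with $\int_0^1(Fg)'\omega=0$ for every polynomial $g$ vanishing at $1$. By density this holds for every $g\in C_c^1(0,1)$.

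Hence $\omega$ is locally constant away from the zeros of $F$. By continuity, $\omega\equiv0$. This gives $\mathbb P(\omega_1=0)\ge\frac34$, which contradicts Step 2. ∎
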